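# Silent Generals Need Six States: The Undecidability Threshold for Parameterized Model Checking of Non-communicating Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** John, Konnov, Schmid, Veith and Widder proved that parameterized model checking of next-free LTL, with propositions that tell which local states are occupied, is undecidable even for identical processes that never communicate. Their process grows with the simulated machine. We determine exactly how few local states it can have. The problem is undecidable for one fixed process with six states, already for safety properties. It is decidable for all non-communicating processes with at most five states, for safety and liveness, whenever the admissible system sizes are given by a Presburger formula. We also prove undecidability for a fixed process that passes through nine states in order and then idles.

## I. Introduction

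*Parameterized Model Checking.* A distributed algorithm describes one finite system for each number of participants, and a correctness proof must cover them all. No algorithm does this in general [2], [3]. Practical methods therefore either restrict the problem or accept incompleteness, and undecidability results tell us which restrictions can help.

*Non-communicating Processes.* John et al. [1] motivate their abstraction of fault-tolerant algorithms with a particularly strong result of this kind. Their processes have no messages, shared variables or arithmetic. Each walks independently on a finite graph, and the specification sees only which vertices are occupied. Nevertheless, a next-free LTL formula can select the interleavings that simulate a two-counter machine.

In that reduction the graph contains the program of the machine and several handshake protocols. By contrast, the main case study of [1] has four status values. This leaves open whether undecidability concerns small processes at all.

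*Contribution.* We show that the least number of local states for which the theorem of [1] holds is exactly six. The problem is undecidable for a process that walks back and forth on a line of six states (Theorem 2). It is decidable for all non-communicating processes with at most five states, if the admissible sizes are Presburger-definable (Theorem 10). Since many fault-tolerant algorithms never return to an earlier status, we also prove undecidability for a one-way chain of nine states.

The harder part is to show that six is optimal. Five states leave room for three large groups of processes, for zero tests, and for the observation of a single process. We proceed in three steps.

**Step 1: three counters.** We replace the system and its specification by a machine with three counters of constant sum. We show that no loop of this machine can force all three counters to change in an exact ratio.

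**Step 2: one register.** Between zero tests, such a machine acts on a single number in $[0,n]$. It can shift or reflect this number exactly, but can multiply it only imprecisely.

**Step 3: boundedly many progressions.** We prove that the reachable values then form a bounded number of arithmetic progressions, independently of $n$. Hence reachability is Presburger-definable.

*Related work.* The reduction of [1] builds on unary counters made of processes [4] and on zero tests placed in the formula [5]. Our reductions keep these ideas, as well as the device from [1] of isolating one process by observing that one state empties just as another fills. Later undecidability proofs for population protocols [6] and round-based algorithms [7] also construct the process from the machine. A universal machine can make the process in such a reduction fixed, but not small. We know of no earlier result that locates the boundary in the number of local states.

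Known positive results restrict the specification instead. For threshold automata, a fragment with limited invariants has short counterexamples [8] and is NP-complete under a multiplicativity assumption [9]. For immediate observation protocols, next-free LTL over transitions is decidable [10]. Our summaries in Step 1 use the familiar idea of adding a process that imitates others, as in [10], [11].

Step 2 uses the flatness of two-dimensional vector addition systems [12], in the form proved by Fu, Yang and Zheng [13]. Passing to one dimension at zero tests also appears in work on two-counter machines with one test and one reset [14] and on symmetric two-counter machines [15]. Our machines may test every counter and need not be symmetric. The final search for Presburger invariants follows Leroux [16].

## II. System Model with Status Variables Only

*Process.* A *process* is a triple $\mathcal A=(V,R,V_0)$ with a finite set $V$ of states, edges $R\subseteq V\times V$, and initial states $V_0\subseteq V$. Self-loops are allowed. These are the non-communicating control flow automata of [1] without data variables, and therefore without justice constraints.

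*System Instances.* We call the copies of the process *tokens*. A *configuration* $\kappa\in\mathbb N^V$ counts the tokens in each state. Its *size* is the number of tokens, and its *support* is the set of occupied states. It is *initial* if its support lies in $V_0$. A step moves one token along an edge. There are four kinds of steps:

- an *invisible* step preserves the support;
- an *opening* step adds one state to it;
- a *closing* step removes one state from it;
- a *slide* $x\to y$ moves the only token of $x$ to the empty state $y$.

The last three kinds are *visible*. The *trace* of a run is its sequence of supports, with consecutive repetitions removed.

*Temporal Logic.* Specifications are formulas of $\mathsf{LTL}_{-X}$ over the propositions $[\exists i.\,sv_i=v]$ and $[\forall i.\,sv_i=v]$, for $v\in V$. Their truth values depend only on the support. We use negation freely, since it can be pushed to the propositions.

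**Definition 1 (PMCP).** Given a process $\mathcal A$, a set $\mathcal N\subseteq\mathbb N$ of admissible sizes, and a formula $\varphi$, the *parameterized model checking problem* asks whether $\varphi$ holds on every infinite run from an initial configuration with size in $\mathcal N$. If so, we write $\mathcal A,\mathcal N\models\varphi$.

In [1], $\mathcal N$ is determined by a resilience condition and a size function, and is assumed infinite. Linear conditions such as $n>3t\wedge f\le t$, with size $n-f$, give a Presburger formula for $\mathcal N$.

We use the standard facts that Presburger arithmetic is decidable, that it has quantifier elimination with congruences, and that its definable subsets of $\mathbb N^d$ are the finite unions of *linear sets* $b+\mathbb Nv_1+\dots+\mathbb Nv_k$ [18]. The vectors $v_i\in\mathbb N^d$ are the *periods*.

## III. Undecidability for Two Fixed Processes

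The *line* has initial state $4$ and edges
$$1\rightleftarrows2\rightleftarrows3\rightleftarrows4\rightleftarrows5\rightleftarrows6 .$$
The *chain* has initial state $1$, edges $1\to2\to\dots\to9$, and a self-loop at $9$.

**Theorem 2.** *Let $\mathcal A$ be the line or the chain. From a two-counter machine $\mathcal M$ one can compute a safety property $\varphi_{\mathcal M}$ in $\mathsf{LTL}_{-X}$ such that, for every infinite $\mathcal N$, we have $\mathcal A,\mathcal N\models\varphi_{\mathcal M}$ if and only if $\mathcal M$ does not halt.*

The proof is in Appendix A. On the line, the end states hold the two counters, and the other tokens form a reservoir. Transferring exactly one token between two groups takes two empty states between them, so that the token can be seen to slide. The reservoir therefore sits at $4$ to serve the left counter and moves to $3$ to serve the right one. The program counter is not stored in the configuration. It is written into the trace by movements that have no net effect.

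**Corollary 3.** *For every infinite $\mathcal N$, PMCP is undecidable for the line and for the chain, with the formula as the only input.*

## IV. Reduction Scheme for Five States

A *monitor* is a finite automaton over the alphabet $2^V$. Its *product* with a process has configurations $(q,\kappa)$. An invisible step keeps $q$. A visible step also takes a monitor transition that reads the new support. We show that the product has a Presburger reachability relation when $|V|\le5$. The proofs are in Appendix B.

### A. Three counters

A *machine* has finitely many control states and counters $z\in\mathbb N^3$. A transition either adds a vector of $\mathbb Z^3$, provided the result is nonnegative, or tests $z_i=0$. A *cycle* is a closed walk in the control graph, and its *effect* is the sum of its vectors. A vector is *skew* if none of its coordinates is zero.

**Definition 4.** A machine is *balanced* if its control states have weights $\omega(q)\in\mathbb N$ such that every transition preserves $n=\omega(q)+z_1+z_2+z_3$. It is *loose* if every control state that has a test-free cycle with skew effect has two test-free cycles with linearly independent effects.

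For example, a loop with effect $(-1,2,-1)$ doubles the first counter into the second. Adding a loop with effect $(-1,1,0)$ at the same state makes the multiplication imprecise.

**Proposition 5.** *For every process with at most five states and every monitor, there is a balanced loose machine such that, if reachability in the machine is Presburger, so is reachability in the product.*

The counters are the three states that do not take part in a slide. The reason for looseness is that a token can be passed reliably between two of these states only if the third is isolated in the graph.

### B. One register

**Definition 6.** A *register system* has a finite set $T$ of types and finitely many rules $(\tau,L,\tau')$, where $L\subseteq\{(m,m',n):0\le m,m'\le n\}$ is Presburger. For a fixed parameter $n$, the rule leads from the *point* $(\tau,m)$ to $(\tau',m')$ if $(m,m',n)\in L$. Each rule is of one of three kinds:

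- *wide*: $L$ is a linear set whose periods span $\mathbb Q^3$;
- *rigid*: $m'-m$ or $m+m'-n$ is constant on $L$;
- *pinned*: one of $m$, $n-m$, $m'$, $n-m'$ is constant on $L$.

**Proposition 7.** *For every balanced loose machine there is a register system such that, if reachability in the register system is Presburger with $n$ as a free variable, then reachability in the machine is Presburger.*

**Theorem 8.** *Reachability in every register system is Presburger, with $n$ as a free variable.*

The main difficulty is that a run may always take the extreme outcome of an imprecise multiplication, and so compute exactly. We show that a long run of this kind cannot be a cheapest way to reach the boundary of the reachable set.

**Corollary 9.** *The product of a monitor and a process with at most five states has a Presburger reachability relation.*

## V. Decision Procedure

**Theorem 10.** *PMCP is decidable when the process has at most five states and $\mathcal N$ is given by a Presburger formula.*

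*Proof.* Use a Büchi automaton for $\neg\varphi$ as the monitor. Call $(q,\kappa)$ initial if $\kappa$ is initial with size in $\mathcal N$, and the automaton can be in $q$ after reading the support of $\kappa$.

For a relation $\mathcal I$ on product configurations, let $\mathrm{Bad}(\mathcal I)$ state that $\mathcal I(c_0,c)$ holds for some initial $c_0$ and some $c=(q,\kappa)$, with support $S$, that satisfies one of the following:

1. The state $q$ is accepting, and there is a visible step $c\to c'$ with $\mathcal I(c',c)$.
2. The automaton accepts $S^\omega$ from $q$, and the subgraph induced by $S$ has a self-loop or a cycle through a state holding at least two tokens.

Each instance is finite and $\varphi$ is invariant under stuttering. So, for $\mathcal I={\to^*}$, the first case describes the violations with infinitely many visible steps. The second describes the others. Indeed, a spare token can go around the cycle forever. Conversely, an eventually invisible run repeats a configuration, and the moves in between form a circulation. The first of these moves thus lies on a cycle in $S$, and it is a self-loop or leaves a state with at least two tokens.

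Hence $\varphi$ is violated exactly when $\mathrm{Bad}(\to^*)$ holds. Moreover, $\mathrm{Bad}$ is monotone, and is decidable for Presburger $\mathcal I$.

Now run two searches in parallel. One checks the admissible instances in turn for a violation. The other enumerates Presburger relations until it finds a *certificate*: a reflexive $\mathcal I$, closed under appending a step, for which $\mathrm{Bad}(\mathcal I)$ fails. A certificate contains $\to^*$ and therefore proves $\varphi$. If $\varphi$ holds, then $\to^*$ is a certificate by Corollary 9. ∎

Thus, with at most five states and Presburger sizes, every valid property has a Presburger certificate. For the six-state line, with all sizes admissible, some valid safety property has none, since otherwise the same procedure would contradict Theorem 2.

## VI. Conclusions

The undecidability theorem of [1] holds for one non-communicating process with six states and, for Presburger sets of sizes, fails for all smaller ones. Our lower bounds use nested until operators, whereas the formula of [1] needs only $\mathbf F$ and $\mathbf G$. Our decision procedure comes with no complexity bound and does not cover threshold guards. For processes whose only cycles are self-loops, our results place the threshold between six and nine states, and its exact value remains open.

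## Appendix A. Undecidability of Safety Properties

A *program* has instructions $1,\dots,r$, each carrying an operation on counters. It also has a successor relation and sets of initial and halting instructions. Halting instructions have no successors. A *control sequence* follows the successor relation from an initial to a halting instruction. The program *halts* if the operations of some control sequence can be executed.

A two-counter machine is a program with operations $\mathit{inc}_i$, $\mathit{dec}_i$ and $\mathit{zero}_i$ on counters $c_1,c_2$, which are initially zero. Here $\mathit{dec}_i$ requires $c_i>0$ and $\mathit{zero}_i$ requires $c_i=0$. Halting is undecidable [17].

All words below are words of supports without equal adjacent letters. Fix a support $h$. An *excursion* is a word of length at least two that starts with $h$ and contains no other $h$.

**Lemma 11.** *Let $W_0$ be a word without $h$. Let $W_1,\dots,W_r$ be concatenations of excursions that all begin with the same excursion $\mathit{mark}$ and use it nowhere else. Suppose that no $W_eh$ is a prefix of another $W_{e'}h$, for $e,e'\ge1$. Then one can compute an $\mathsf{LTL}_{-X}$ formula $\psi$ that holds exactly when the trace has a prefix $W_0W_{e_1}\cdots W_{e_k}h$ for some control sequence $e_1,\dots,e_k$.*

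*Proof.* Let $\langle S\rangle$ state that the support is $S$, and put $\langle Sw\rangle=\langle S\rangle\wedge(\langle S\rangle\,\mathbf U\,\langle w\rangle)$. Then $\langle w\rangle$ states that the trace of the current suffix begins with $w$. Define
$$\mathit{step}=\bigwedge_{e\text{ not halting}}\Big(\langle W_eh\rangle\to\bigvee_{e'\text{ successor of }e}\langle W_eW_{e'}h\rangle\Big),$$
$$\psi=\Big(\bigvee_{e\text{ initial}}\langle W_0W_eh\rangle\Big)\wedge\Big(\mathit{step}\ \mathbf U\bigvee_{e\text{ halting}}\langle W_eh\rangle\Big).$$

Suppose a trace begins with $W_0W_{e_1}\cdots W_{e_k}h$. Before this last $h$, the formula $\langle W_eh\rangle$ holds only at the first letter of a block $W_{e_i}$ with $e_i=e$. So $\psi$ holds if $e_1,\dots,e_k$ is a control sequence.

Conversely, $\psi$ supplies a first block, and $\mathit{step}$ supplies a successor block as long as no halting block has appeared. The until is fulfilled at a finite position, so a halting block does appear. ∎

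**Proof of Theorem 2.** We write supports as strings of digits. Each excursion is understood to be followed by $h$.

*The line.* Let $h=146$. At this support, put $c_1=\kappa(1)-1$ and $c_2=\kappa(6)-1$. The word $W_0=4,45,46,346,246$, followed by $h$, forces $c_1=c_2=0$. We use these excursions:

| Name | Supports |
|---|---|
| $\mathit{tick}$ | 146, 1346 |
| $\mathit{mark}$ | 146, 1346, 136, 1346 |
| $\mathit{inc}_1$ | 146, 1346, 1246 |
| $\mathit{dec}_1$ | 146, 1246, 1346 |
| $\mathit{zero}_1$ | 146, 246 |
| $\mathit{inc}_2$ | 146, 1346, 136, 1346, 1356, 136, 1346 |
| $\mathit{dec}_2$ | 146, 1346, 136, 1356, 1346, 136, 1346 |
| $\mathit{zero}_2$ | 146, 1346, 136, 135, 136, 1346 |

Every support in the table consists of three separated intervals of states. The number of tokens in an interval changes only at a slide between $2$ and $3$ or between $4$ and $5$, which transfers exactly one token. The slides $1\to2$ and $6\to5$ require the corresponding counter to be zero. Opening $2$ from $1$, or $5$ from $6$, requires it to be positive.

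Thus $\mathit{tick}$ and $\mathit{mark}$ have no effect, and every other excursion performs exactly the named operation. Conversely, every permitted operation can be carried out if the middle interval always keeps at least two tokens. Put $W_e=\mathit{mark}\cdot\mathit{tick}^e\cdot\mathit{op}_e$, where $\mathit{op}_e$ is the operation of instruction $e$.

*The chain.* We first translate $\mathcal M$ into a program with counters $(a,b)$, initially $(0,1)$. For $p,q\ge1$, the operation $\mathit{move}(p,q)$ requires $b\ge q$, adds $p$ to $a$ and subtracts $q$ from $b$. The operation $\mathit{swap}$ requires $b=0$ and exchanges $a$ and $b$. Each instruction is a move, possibly followed by a swap.

A *sweep* is a nonempty sequence of moves followed by a swap. Between sweeps we maintain Minsky's encoding $b=2^{c_1}3^{c_2}$ [17]. Let $q\in\{2,3\}$ be the prime of a counter. An increment is a sweep of $\mathit{move}(q,1)$, and a decrement is a sweep of $\mathit{move}(1,q)$. A zero test is a sweep consisting of one $\mathit{move}(s,s)$ with $0<s<q$ and any number of $\mathit{move}(q,q)$.

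Let the new program have $r$ instructions, and put $Z=r+2$. At the support $h=1469$ we represent $(a,b)$ by $\kappa(4)=Za+1$ and $\kappa(6)=Zb+1$. The initial values are forced by
$$W_0=1,12,13,14,15,16,(126,136,146,156,16)^{Z+1},167,168,169,1269,1369 .$$
The excursions are:

| Name | Supports | Effect on $(\kappa(4),\kappa(6))$ |
|---|---|---|
| $\mathit{inc}$ | 1469, 12469, 13469 | $(+1,0)$ |
| $\mathit{dec}$ | 1469, 14679, 14689 | $(0,-1)$ |
| $\mathit{mark}$ | 1469, 12469, 124679, 134679, 14679, 14689 | $(+1,-1)$ |
| $\mathit{tick}$ | 1469, 12469, 124679, 124689, 12469, 13469 | $(+1,-1)$ |
| $\mathit{swap}$ | 1469, 1479, 1489, 149, 1459, 159, 1569, 169, 1269, 1369 | $(k,1)\mapsto(1,k)$ for $k\ge2$ |

In the first four, state $5$ stays empty, every token entering $4$ makes the slide $2\to3$, and every token leaving $6$ makes the slide $7\to8$. In $\mathit{swap}$, the slide $6\to7$ checks that $\kappa(6)=1$. Then the group at $4$ moves to $6$, and one new token slides into $4$. So the listed effects are forced. They can be realized if state $1$ has enough tokens and the resulting $\kappa(6)$ is positive.

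For an instruction $e$ with $\mathit{move}(p,q)$, put
$$W_e=\mathit{mark}\cdot\mathit{tick}^e\cdot\mathit{dec}^{\,qZ-e-1}\cdot\mathit{inc}^{\,pZ-e-1},$$
and append $\mathit{swap}$ if the instruction has one.

*The formula.* In both cases take $\varphi_{\mathcal M}=\neg\psi$, with $\psi$ from Lemma 11. This is a safety property, because $\psi$ is witnessed by a finite prefix. A run satisfying $\psi$ yields a halting computation. Conversely, a halting computation yields such a prefix for every sufficiently large size, hence for some size in $\mathcal N$, and the prefix extends to an infinite run. ∎

## Appendix B. Detailed Proofs

### A. Proof of Proposition 5

By adding isolated states, assume $|V|=5$. Write $e_1,e_2,e_3$ for the unit vectors.

*Routes.* A *phase* of a run is a maximal part with constant support. A *route* is an itinerary for an extra token that moves only within the current support and, at each visible step, rests on a state occupied both before and after that step. Routes depend only on the trace. Adding a token along a route preserves the trace, so the monitor can make the same transitions.

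In a slide-free run, the start and end of every token are joined by a route: postpone each of its opening moves to the next phase, and advance each of its closing moves to the preceding phase.

Let the matrix $f(u,v)$ count the tokens that start in $u$ and end in $v$. Fix the two monitor states and the set $E$ of pairs joined by routes. The matrices of slide-free runs with these data are supported in $E$ and closed under adding elements of $\mathbb N^E$. By Dickson's lemma they form a finite union of sets $f_0+\mathbb N^E$. Hence slide-free reachability is Presburger.

*Segments.* A *checkpoint* is a tuple $c=(q,x,y,\nu)$, where $x\ne y$ and $\nu:\{1,2,3\}\to V\setminus\{x,y\}$ is a bijection. The pair $(c,z)$ denotes the configuration with monitor state $q$, no token in $x$, one token in $y$, and $z_i$ tokens in $\nu(i)$.

A *segment* from $(c,z)$ to $(c',z')$ is a slide-free run followed by the slide $x'\to y'$. Its *pattern* $E$ is the set of pairs $(i,j)$ such that the slide-free part has a route from $\nu(i)$ to $\nu'(j)$.

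Fix $c,c',E$ and apply Dickson's lemma to the matrices of the slide-free parts. Row $y$ and column $x'$ always have sum one, so comparable matrices agree there. We obtain finitely many pairs $(a,b)$ of vectors with equal sums such that the segments realize exactly the pairs
$$z=a+\mathrm{rowsums}(g),\qquad z'=b+\mathrm{columnsums}(g),\qquad g\in\mathbb N^E. \tag{1}$$

The naming $\nu'$ at the end of a segment can be chosen freely. We keep only patterns for which no renaming increases the number of diagonal pairs $(i,i)$. Then every index $i$ on a simple cycle of off-diagonal pairs of $E$ has $(i,i)\in E$, since otherwise renaming along the cycle would increase this number. So we can subtract such cycles from $g$ and add them to its diagonal, without changing $z$ or $z'$. We may therefore assume in (1) that the off-diagonal support of $g$ is acyclic.

*The machine.* Its control states are the checkpoints and the inner states of the following gadgets. For every retained tuple $(c,c',E,a,b)$ and every ordering of $\{1,2,3\}$, a gadget leads from $c$ to $c'$:

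1. Subtract $a$.
2. Process the indices $i$ in order. For each, allow self-loops with effect $e_j-e_i$ for all earlier $j$ with $(i,j)\in E$. Then, if $(i,i)\notin E$, test $z_i=0$.
3. Add $b$.

Each unit is moved at most once, and it can stay in counter $i$ only if $(i,i)\in E$. So every passage through a gadget satisfies (1). Conversely, a matrix $g$ with acyclic off-diagonal support is realized by a suitable ordering. A gadget is test-free exactly when $E$ contains the diagonal.

The machine is balanced, with weight $0$ at checkpoints and weight $a_1+a_2+a_3$ inside a gadget. A product run with a slide consists of a slide-free run, a slide, some segments and a slide-free run. It therefore remains only to prove looseness.

*A cycle violating looseness.* Within a strongly connected component of the test-free control graph, the cycles at each state span the same space of effects. Suppose this space is $\mathbb Q\delta$, where $\delta$ is the skew effect of a cycle. Then it contains no vector $e_j-e_i$ with $i\ne j$. In particular the component has no gadget self-loops, so we may start the cycle at a checkpoint $c$.

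Execute the cycle from large counters. This gives a product run $\rho$ from $(c,z)$ to $(c,z+\delta)$, made of segments whose patterns contain the diagonal. Concatenating the corresponding routes gives routes $r_i$ from $\nu(i)$ to $\nu(i)$, for $i=1,2,3$. We regard the phases of $\rho$ cyclically, so that the last slide starts the first phase.

Any modification of $\rho$ with the same checkpoints and the same trace has the same patterns, and so again yields a test-free cycle at $c$. Hence:

**(P1)** No such modification has effect $\delta+e_j-e_i$ with $i\ne j$.

An extra token that changed from $r_i$ to $r_j$ would give this effect. Consequently:

**(P2)** In no phase does the support contain a path, even an empty one, from a state visited by $r_i$ in that phase to a state visited by $r_j$ in that phase, for $i\ne j$.

No phase has support $V$. To see this, choose $i$ with $\delta_i<0$. Tokens cannot leave the set of states reachable from $\nu(i)$, so this set contains some $\nu(j)$ with $j\neq i$. As $r_i$ and $r_j$ are closed walks, every state of $r_i$ then reaches every state of $r_j$ in the process graph. A phase with support $V$ would violate (P2).

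At a visible step the routes rest on three distinct states, which we call the *seats* $1,2,3$. Thus every support has three or four states, and the seats are exactly the states occupied on both sides of the step. Call two distinct states *adjacent* if an edge joins them in either direction. By (P2), no two seats are adjacent.

We count each opening or closing step as part of the neighbouring four-state phase. At a boundary between phases, let $z_i$ be the number of tokens on seat $i$. At checkpoints these numbers are the machine's counters. Three-state phases do not change them.

*Four-state phases.* Consider such a phase. Let $y$ be the state filled at its beginning and $x$ the state emptied at its end.

- If $x\ne y$, then by (P2) the other two states keep their routes. The remaining route $r_i$ uses an edge $x\to y$, and neither $x$ nor $y$ is adjacent to the other two seats. We say that $i$ *owns* the phase.
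- If $x=y$, the seats stay in place. We say that $i$ *owns* the phase if seat $i$ is the only seat adjacent to $x$.

A phase owned by $i$ changes no counter other than $z_i$.

In a phase without an owner, no token moves between $x$ and a seat. This is clear if $x$ is adjacent to no seat. Otherwise it is adjacent to at least two, and by (P2) these edges all enter $x$ or all leave $x$. We treat the two cases.

Suppose a token moves from seat $i$ to $x$, and seat $k\ne i$ also has an edge to $x$. Bring an extra token along $r_k$, let it make the move instead, and let the original token continue along $r_i$.

Suppose a token moves from $x$ to seat $i$, and $x$ also has an edge to seat $k\neq i$. Send the token to seat $k$ and on along $r_k$, and let an extra token brought along $r_i$ take over its role.

Both modifications preserve the trace and contradict (P1). So a phase without an owner changes no counter.

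*Conclusion.* A *block* is a maximal cyclic interval of four-state phases joined by slides. Suppose a block has two different owners. Choose phases owned by $i$ and by $j\neq i$, with only ownerless phases between them. The seats do not move in between. The state emptied at the end of the first phase is adjacent to seat $i$ and to no other seat. The state filled at the beginning of the second is adjacent to seat $j$ and to no other seat.

These two states are therefore distinct. As $|V|=5$, they are the only states that are not seats. So the third seat $k$ is adjacent to no state at all, and $\delta_k=0$. This is a contradiction.

Hence each block changes at most one counter. A block also preserves $z_1+z_2+z_3$, because it either is the whole cycle or begins and ends with all tokens on seats. So no block changes any counter. This gives $\delta=0$, again a contradiction. ∎

### B. Proof of Proposition 7

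We use the following result [13, Theorem 3.3 and Lemma 4.2]. Suppose the cycle effects of a vector addition system with states span a space of dimension at most two. Then there are finitely many *schemes* $\alpha_0\beta_1^+\alpha_1\cdots\beta_s^+\alpha_s$, with paths $\alpha_j$ and cycles $\beta_j$, such that every reachable pair of configurations is joined by a run following one of them. For each scheme, the start vectors and exponents that give a run form a Presburger set.

This applies to the test-free part of a balanced machine, since its cycle effects have coordinate sum zero. In particular, test-free reachability is Presburger. It remains to describe runs from the first zero test to the last.

*Types.* A type is a triple $(q,i,c)$. For given $n$, the point $((q,i,c),m)$ denotes the configuration with control state $q$, $z_i=c$ and $z_{i+1}=m$, with indices modulo $3$. The third counter is determined by $n$. Zero tests give rigid rules. We now construct finitely many further rules, each describing only actual runs, whose compositions cover all test-free reachability between two zero tests.

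*Pieces.* Fix a scheme and indices $i_0,i_1$. Consider its runs that start with $z_{i_0}=0$ and end with $z_{i_1}=0$. Record the exponents and the *corners*, that is, the counter vectors before and after each factor $\alpha_j$ or $\beta_j^+$. The records form a finite union of linear sets. Fix one of them.

The sum of its periods is a *polygon*: it has nonnegative corners with a common coordinate sum $\bar n$, and a nonnegative exponent for each cycle. Consecutive corners agree across a factor $\alpha_j$. Across $\beta_j^+$ they differ by the exponent times the effect of $\beta_j$. An entry of the polygon is zero exactly when that entry is constant on the linear set.

Cut the scheme at every corner where the polygon has a zero coordinate. At each cut choose such a coordinate, taking $i_0$ and $i_1$ at the two ends. Its constant value determines a type. Each piece between consecutive cuts then gives a linear set $L$ of triples $(m,m',n)$.

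Let the polygon of a piece run from $w$ to $w'$, with chosen zero coordinates $i$ and $i'$. If $w$ or $w'$ has a second zero, then $L$ is pinned. Otherwise $w$ and $w'$ lie in the interiors of sides of the triangle $\{v\ge0:v_1+v_2+v_3=\bar n\}$, and all intermediate corners lie in its interior.

Call a cycle of the piece *active* if both its effect and its exponent in the polygon are nonzero. The other factors have constant total effect on the linear set. If some coordinate $l\notin\{i,i'\}$ vanishes in all active effects, then $z_l$ changes by a constant along the piece. Up to constants, $z_l$ is $m$ or $n-m$ at the start, and $m'$ or $n-m'$ at the end. So $L$ is rigid.

*The remaining pieces.* We find two small rational perturbations of the polygon that keep its ends on their sides. The first fixes $w$ and moves $w'$. The second moves $w$. There are three cases.

1. Two active effects are independent. Varying their exponents moves $w'$ relative to $w$ in any direction of the plane, so both perturbations exist.
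2. All active effects are parallel to a vector whose coordinate $i$ or $i'$ is zero. That coordinate then vanishes at every corner of the piece. So the piece is a single cycle running along one side, and its two ends can be moved independently.
3. All active effects are parallel to a skew vector $d$. Take an active cycle $\beta$. By looseness, there is a test-free cycle $\gamma$ at the same state whose effect is independent of $d$. Insert $\gamma$, with exponent zero, at the midpoint of the edge of $\beta$. This point is interior because $d$ is skew. Now either give $\gamma$ a small positive exponent or move $w$ along its side. Since $d_{i'}\ne0$, adjusting the second half of $\beta$ returns the endpoint to its side. With the first option the endpoint has moved, by independence.

The triples $(m,m',\bar n)$ of the original polygon and its two perturbations are linearly independent. Scale the three polygons to be integral. In case 3, scale them so far that $\gamma$ is executable at both ends of its edge in each of them.

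Adding any $\mathbb N$-combination of these polygons to a run of the piece gives another run between the same types. To check this, place the new iterations of each cycle before the original ones. Original transitions are then executed from larger vectors. A new iteration of a cycle of the scheme starts from an original corner, where that cycle was executable, plus a nonnegative vector. Iterations of $\gamma$ are executable by the scaling, since the set of vectors from which a path is executable is convex and upward closed.

We may therefore add the three triples to the periods of $L$, which makes it wide. ∎

### C. Proof of Theorem 8

*The grid.* Let $\Gamma\subset[0,1]$ be a finite set of rationals that contains $0$ and $1$ and is closed under $g\mapsto1-g$. The *scale* $s(m)$ of a point $(\tau,m)$ is the distance from $m$ to $n\Gamma$. A *cell* is an interval between consecutive elements of $n\Gamma$. A rigid step changes the scale by a bounded amount. A pinned step has one end of bounded scale.

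By quantifier elimination, we can choose $\Gamma$ and a modulus $p_0$ with the following property. At sufficiently large scale, whether a rigid rule applies at $m$ depends only on the index of the cell and on $m$ and $n$ modulo $p_0$.

*Accelerating rigid steps.* Put $B=2p_0|T|$, and let $C_1$ be a sufficiently large constant. Consider $B$ consecutive rigid steps through distinct points of scale at least $C_1$. Two of these points have the same type and the same residue modulo $p_0$, and are separated by an even number of reflections. The rules between them map $m$ to $m+d$, where $d$ is a bounded nonzero multiple of $p_0$.

This sequence of rules can be repeated throughout the cell. It realizes every triple $(m,m+kd,n)$ with $k\ge1$ for which $m$ and $n$ have the given residues, and $m$ and $m+kd$ lie in that cell at scale at least $C_1$. This Presburger set is closed under adding three independent vectors, so it is a finite union of wide sets. Only finitely many such sets arise. We add them as rules, which does not change reachability.

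Let a wide step cost $1$ and any other step cost $2$. Call a cheapest path *optimal*. An optimal path repeats no point, and it satisfies:

**(W)** Among any $B$ consecutive steps whose points all have scale at least $C_1$, one is wide.

*Triangles.* We may assume that each wide set has exactly three periods. Indeed, an integer relation among its periods lets us rewrite every element so that one of the periods involved has a bounded coefficient. Repeating this gives finitely many linear sets whose periods are independent subsets of the original ones. Each subset can be extended to a basis using original periods.

Choose a multiple $p$ of $p_0$, of the indices of the period lattices, and of all moduli in quantifier-free definitions of the rules. For fixed $n$, a wide rule with base $b$ then consists of all pairs $(m,m')$ in certain residue classes modulo $p$ that lie in
$$(b_1,b_2)+(n-b_3)\Theta ,$$
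where $\Theta\subseteq[0,1]^2$ is a fixed nondegenerate rational triangle. Add the coordinates of the vertices of these triangles, and their reflections, to $\Gamma$. This preserves (W).

A *progression* is a set $\{(\tau,m),(\tau,m+p),\dots,(\tau,m+kp)\}$. We prove the following.

**Claim.** *There is a number $N$ such that, for every $n$ and every start point, the reachable set $X$ is a union of at most $N$ progressions.*

The theorem follows from the claim. A point is reachable exactly when it belongs to every union of at most $N$ progressions that contains the start point and is closed under the rules. This is a Presburger formula.

*Exposed points.* From now on, "bounded" means bounded independently of $n$ and the start point. A point outside $X$ is *missing*. A point $(\tau,m)\in X$ is *$K$-exposed* if $(\tau,m+e)$ is missing for some $e\in p\mathbb Z$ with $|e|\le K$. It suffices to bound the number of $p$-exposed points. We use three facts.

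**(E1)** *For fixed $K$, each point of $X$ has boundedly many $K$-exposed successors.*

By quantifier elimination, its successors form boundedly many progressions, all inside $X$. An exposed successor is within $K$ of an end of one of them.

**(E2)** *For fixed $K$ and $\varepsilon>0$, boundedly many $K$-exposed points of scale at least $\varepsilon n$ are targets of wide steps from $X$.*

The vertical chord through a point of a fixed triangle has length at least a constant times the distance from that point to the nearest vertex. So, for large $n$, each such target lies in a progression in $X$ of length $\Omega(\varepsilon n)$. Only boundedly many maximal progressions are this long, and each has boundedly many $K$-exposed points. For bounded $n$ there is nothing to prove.

**(E3)** *For every $K$ there is a $K'$ such that, if $x\in X$ has a step to a $K$-exposed point and both have sufficiently large scale, then $x$ is $K'$-exposed.*

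A rigid step can simply be shifted. For a wide step $(m,m')$, let $m'+e$ be the missing value. The heights $m'$ and $m'+e$ are far from those of the vertices. So the horizontal chord at height $m'+e$ has length at least $p$, and its ends are within $O(K)$ of those of the chord at height $m'$. It therefore contains a value congruent to $m$ modulo $p$ at bounded distance from $m$. This value has a missing successor, so it is missing.

*Steps near the grid.* If $s(m)$ is positive and small compared with $n$, write $m=gn+\sigma u$, where $g\in\Gamma$, $\sigma=\pm1$ and $u=s(m)$. The *class* of the point is $(\tau,g,\sigma,m\bmod p)$. Within a class we identify a point with $u$.

There are constants $C_2$ and $\varepsilon_0>0$ with the following property. Suppose a rule has a step between two given classes with $C_2\le u,u'\le\varepsilon_0n$. Then its steps between these classes, in this range, are exactly those with
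$$u'=u+c\quad\text{(rigid)},\qquad\text{or}\qquad bu+c'\le u'\le au+c\quad\text{(wide)}. \tag{2}$$
Here $0\le b<a\le\infty$, the values $b=0$ and $a=\infty$ indicate an absent bound, and all coefficients come from a finite set.

For rigid rules this follows from the choice of $\Gamma$ and $p$. For a wide rule, each side of the triangle gives an inequality $\alpha u+\alpha'u'+\gamma n\ge c$. Its truth value is constant on the range unless $\gamma=0$ and $\alpha\alpha'<0$. The remaining inequalities are upper or lower bounds on $u'$ with positive slopes. These slopes are distinct, because the sides of a triangle are not parallel. For large $u$, only the least upper slope and the greatest lower slope matter, and the existence of a step gives $b<a$.

**Lemma 12.** *There are constants $J$, $\varepsilon>0$ and $C$ such that no optimal path to a $p$-exposed point ends with $J$ steps whose points all have scale in $[C,\varepsilon n]$.*

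*Proof.* We choose constants in the following order.

- Let $A$ consist of $1$ and all finite positive slopes in (2), and choose $M$ with $A\subseteq[1/M,M]$.
- Choose $\theta>1$ with $\theta b<a$ in all wide cases of (2).
- Let $\ell$ be the number of classes, and let $\Lambda$ be the set of products of at most $\ell$ elements of $A$. Choose an integer $D>0$ with $D\Lambda\subseteq p\mathbb Z$.
- Put $J_1=B(\ell D\max\Lambda+1)$, and choose $J>J_1$ with $\theta^{\lfloor(J-J_1)/B\rfloor}>M^{J_1}$.

Terms $O(1)$ below depend only on the system and these constants. Finally, choose $\varepsilon$ small and $C$ large. Every value considered below is within a bounded factor of the scale of a point on the path, so (2) applies to it.

Suppose the path ends with $x_0,\dots,x_J$, with scales $u_0,\dots,u_J\in[C,\varepsilon n]$. For some sign $\eta$, the point $u_J+\eta p$ in the class of $x_J$ is missing. Let $w_j$ be the number of wide steps after $x_j$.

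*The gap widens backwards.* We show by backward induction that the class of $x_j$ contains a progression $I_j$ of missing points. It lies above $u_j$ if $\eta=1$ and below $u_j$ if $\eta=-1$. Its near end is $u_j+O(1)$ and its far end is $\theta^{\eta w_j}u_j+O(1)$. We also show that
$$u_j=a_ju_{j-1}+O(1), \tag{3}$$
where $a_j=1$ for a rigid step, and for a wide step $a_j=a$ if $\eta=1$ and $a_j=b$ if $\eta=-1$. In all cases $a_j\in A$.

Start with $I_J=\{u_J+\eta p\}$. Across a rigid step, translate $I_j$.

Consider a wide step with $\eta=1$, and let $I_j$ run from $y$ up to $Y$. The missing point $y>u_j$ is not a successor of $x_{j-1}$, so it violates the upper bound in (2). Thus $a<\infty$ and $u_j\le au_{j-1}+c<y$, which gives (3). Let $I_{j-1}$ consist of the points $u$ in the class of $x_{j-1}$ with
$$(y-c)/a\le u\le\theta Y/a .$$
For each of them, (2) allows an interval of length at least $p$. Its upper end is at least $y$, and its lower end is at most $Y$ because $\theta b<a$. This interval contains a point of $I_j$, so $u$ is missing. The ends of $I_{j-1}$ are as required.

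For $\eta=-1$, let $I_j$ run from $y$ down to $Y$. In the same way, $b>0$ and $y<bu_{j-1}+c'\le u_j$. The points with $Y/(\theta b)\le u\le(y-c')/b$ have successors in $I_j$, and they form $I_{j-1}$.

*Cycles have slope one.* By (W), $\theta^{w_j}>M^{J_1}$ for all $j\le J_1$. Suppose $x_i$ and $x_j$ have the same class, with $i<j\le J_1$. By (3), $u_j=\mu u_i+O(1)$, where $\mu=a_{i+1}\cdots a_j$ belongs to a fixed finite subset of $[M^{-J_1},M^{J_1}]$. If $\mu\ne1$, then for large $C$ we have $x_j\in I_i$ or $x_i\in I_j$, although both points are reachable. So $\mu=1$.

It follows that, for $j\le J_1$, the product $\lambda_j=a_1\cdots a_j$ depends only on the class of $x_j$. Deleting cycles from the sequence of classes shows that $\lambda_j\in\Lambda$.

*Shortening or pumping.* By (W), more than $\ell D\max\Lambda$ of the points $x_1,\dots,x_{J_1}$ are targets of wide steps. So two of them, $x_i$ and $x_j$ with $i<j$, have the same class and satisfy $e:=u_j-u_i\in D\lambda_i\mathbb Z$. We have $e=O(1)$, since the slope product between them is one, and $e\ne0$, since the path repeats no point.

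At each wide step, (3) says that one bound of (2) is tight up to $O(1)$. Since $b<a$, the other bound is absent or has slack $\Omega(C)$.

If $\eta e<0$, then replacing $u_i$ by $u_i+e$ moves away from the tight bound. So $x_{i-1}$ has a wide step directly to $x_j$, contrary to optimality.

If $\eta e>0$, then for a bounded integer $t\ge0$ shift each $u_k$, for $i\le k\le j$, by $te\lambda_k/\lambda_i$. These shifts are bounded multiples of $p$, and they preserve every difference $u_k-a_ku_{k-1}$. So the shifted points form a path from $u_i+te$ to $u_i+(t+1)e$. By induction, $u_i+te\in X$ up to the first $t$ for which it reaches or passes the near end of $I_i$. This $t$ is bounded, and the point lies in $I_i$ because $I_i$ has length $\Omega(C)$. This contradicts the fact that all points of $I_i$ are missing. ∎

*Proof of the claim.* Take $J,\varepsilon,C$ from Lemma 12. Starting from $p$, apply (E3) $J+B$ times, and let $K$ be the largest constant obtained. Enlarge $C$ so that these applications and (W) are valid at scale at least $C$, and so that $B$ rigid steps change the scale by less than $\varepsilon C/2$.

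Call a point an *anchor* if it is the start point, has scale below $C$, or is a $K$-exposed target of a wide step from $X$ with scale at least $\varepsilon n/2$. By (E2), there are boundedly many anchors.

Take an optimal path to a $p$-exposed point $x$, and suppose there is no anchor within $J+B$ steps of its end. Then its last $J+B+1$ points have scale at least $C$, so $n\ge C$, and they are $K$-exposed by (E3). By Lemma 12, one of the last $J+1$ points has scale above $\varepsilon n$. By (W), going back from that point by fewer than $B$ rigid steps leads to the target of a wide step. This target has scale at least $\varepsilon n/2$, so it is an anchor, a contradiction.

Thus $x$ is at most $J+B$ steps after the last anchor on the path. All points after that anchor have scale at least $C$ and are $K$-exposed by (E3). By (E1), each anchor accounts for only boundedly many points $x$. This proves the claim and Theorem 8. ∎
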